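# A Greedy Adaptive Critic that Stabilises Every Stabilisable Family of Time-Varying Linear Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a critic-learning rule for on-line value-iteration that is globally stabilising. It runs on a single trajectory under a greedy policy, from any positive definite initial weights and with no probing noise. The rule feeds the target of Dual Heuristic Programming to a damped BFGS update. If any representable critic satisfies Bellman's inequality, then the total cost paid while learning is within an explicit factor of that critic's value. The plant may change arbitrarily at every step, and no preview of it is needed. For quadratic critics we show that the worst-case bound is optimal, up to a constant in the exponent. With one fixed kernel approximator, the rule stabilises every compact, shift-invariant family of time-varying linear plants that any causal controller can stabilise. With a concurrently learned model, it stabilises every unknown, noise-free, stabilisable time-invariant linear plant.

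**Index Terms:** Adaptive Dynamic Programming, Reinforcement Learning, Greedy Policy, Value Iteration, Closed-Loop Stability

## I. Introduction

Adaptive Dynamic Programming (ADP) and Reinforcement Learning (RL) control a plant by learning an approximate value function, or "critic". In value-iteration the agent acts greedily on a critic that is still being learned. On-line, this creates a dangerous loop: a poor critic drives the state away, and the states visited decide what the critic learns next.

Fairbank and Alonso [1] showed that a greedy policy can make the weights diverge for TD($\lambda$), Sarsa($\lambda$), Heuristic Dynamic Programming (HDP), Dual Heuristic Programming (DHP) and Value-Gradient Learning. The one algorithm that passed their test does not bootstrap, and is equivalent to policy-gradient learning [2]. Werbos [3] had already found instabilities under a fixed policy. He set the goal of *total-system stability* on general linear plants, meaning stability of the plant and the adapted weights together.

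This leaves the question of whether a bootstrapping critic can be put in greedy control of an unstable plant, when it starts from uninformed weights and learns only at the states it visits. We show that it can, for a rule we call Secant DHP.

1. If the approximator can represent any control Lyapunov function that bounds the cost, then Secant DHP comes within an explicit factor of that bound (Theorem 1).
2. For $n$ states and an unknown quadratic Lyapunov matrix between $I$ and $\kappa I$, its cost is $\kappa^{O(n)}$. Every controller can be made to pay $\kappa^{\Omega(n)}$ (Theorem 2).
3. With a kernel critic, no assumption on approximation is needed. It is enough that *some* causal controller stabilises the family from which the plant is drawn (Theorem 3).
4. With a learned model it attains Werbos's goal in the noise-free, fully observed case (Theorem 4).

Greedy on-line learning is known to reach the goal when the critic is a look-up table [4]. Results for continuous states have needed further help. This may be exact updates over all of state space [5], a stabilising initial policy [6], [7], persistent excitation [6], [8], or sufficiently rich samples away from the trajectory [9]. The recent design of [10] imposes a Lyapunov decrease as a constraint, and its stability theorem assumes that the constraint stays feasible. None of these is assumed here.

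For time-varying plants, solving the Riccati equation of the current plant at each step can be destabilising [11]. The remedy in [11] is guaranteed for fully actuated plants, or when future dynamics are predicted. The method of [12] handles unknown plants that change slowly or rarely. Universal stabilisers can be built by searching through a dense list of controllers [13]. We know of no earlier value-learning rule that is universal, and of no earlier controller that attains the bound of Theorem 2.

Our starting point is the observation of [1], [2] that a greedy policy depends on the critic through its gradient. We find a measure of value-gradient error under which the DHP target is more accurate than the gradient it was computed from, by at least the logarithmic loss of the action taken. Every poor action therefore pays for a corresponding amount of learning.

The remainder of this section fixes notation. Section II defines the algorithm, and Section III builds a Lyapunov function along its trajectory. Sections IV and V derive the stability results, and Section VI concludes.

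### A. Problem Definition and Notation

At time $t$ the agent is in state $x_t\in\mathbb R^n$ and picks an action $a_t\in\mathbb R^m$. The successor state and the cost (the negated reward) are

$$x_t^+=A_tx_t+B_ta_t,\qquad c_t(x,a)=x^TQ_tx+a^TR_ta. \tag{1}$$

Here $Q_t,R_t\succeq0$ and $R_t+B_t^TB_t\succ0$. There is no discounting, and $c_t$ alone means $c_t(x_t,a_t)$.

The four matrices are shown to the agent at time $t$, before it acts. They may depend in any way on what has happened so far. In particular, a continuously differentiable plant $x^+=f(x)+B(x)a$ with $f(0)=0$ has this form, with $A_t$ equal to the mean Jacobian of $f$ on the segment from $0$ to $x_t$.

We start from $x_0\ne0$, and set $x_{t+1}=x_t^+$ whenever $x_t^+\ne0$. If $x_t^+=0$ then the episode ends, and $x_{t+1}$ is an arbitrary non-zero start state. We assume that a step which ends an episode has positive cost, as is automatic if $Q_t\succ0$. In a regulation problem only the first episode matters, and it is usually infinite.

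### B. The Critic and its Gradient

The weights form a positive definite $d\times d$ matrix $W$. The features form an $n\times d$ matrix $\Phi_t$ of rank $n$, where $\Phi_{t+1}$ may be any function of the information available at time $t$. The critic is

$$\widetilde V_t(x,W)=\min_{z:\,\Phi_tz=x}z^TWz=x^TP_t(W)x,\qquad P_t(W)=(\Phi_tW^{-1}\Phi_t^T)^{-1}. \tag{2}$$

Dropping a factor of two, we call $P_t(W)x$ the value-gradient. The choice $\Phi_t=I$ gives the ordinary quadratic critic $x^TWx$. The idea of parametrising the inverse of a Lyapunov matrix comes from convex controller synthesis [14], [15].

### C. Greedy Policy

With current weights $W_t$, the action is

$$a_t=\arg\min_a\left[c_t(x_t,a)+\widetilde V_{t+1}(A_tx_t+B_ta,W_t)\right]. \tag{3}$$

### D. Certificates

A weight matrix $Z\succ0$ is a *certificate* if its critic $V_t=\widetilde V_t(\cdot,Z)$ satisfies Bellman's inequality,

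$$\min_b\left[c_t(y,b)+V_{t+1}(A_ty+B_tb)\right]\le V_t(y)\quad\text{for all }y\text{ and }t. \tag{4}$$

It is *exact* if equality always holds. An agent that knew $Z$ could keep the cost of the first episode at or below $V_0(x_0)$. Our agent is told nothing about $Z$.

## II. Learning Algorithm and Definitions

### A. The DHP Target

Put $W_{-1}=W_0$ and define

$$\widetilde G_t=P_t(W_{t-1})x_t,\qquad G_t^+=P_{t+1}(W_t)x_t^+,\qquad G'_t=Q_tx_t+A_t^TG_t^+. \tag{5}$$

The vector $G'_t$ is the usual DHP target. Within an episode $\widetilde G_{t+1}=G_t^+$, so $\widetilde G_t$ is just the gradient stored from the previous step.

The first-order condition for eq. 3 is $B_t^TG_t^+=-R_ta_t$. Hence, for all $y$ and $b$,

$$y\cdot G'_t=y^TQ_tx_t+b^TR_ta_t+(A_ty+B_tb)\cdot G_t^+. \tag{6}$$

Taking $(y,b)=(x_t,a_t)$ gives the second of the two relations

$$v_t:=x_t\cdot\widetilde G_t>0,\qquad v'_t:=x_t\cdot G'_t=c_t+x_t^+\cdot G_t^+>0. \tag{7}$$

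### B. The Secant DHP Algorithm

Fix a learning rate $0<\alpha\le1/6$ and any $W_0\succ0$. At each step, Secant DHP acts by eq. 3 and then sets

$$W_{t+1}=W_t+\alpha\,\Phi_t^T\left(\frac{G'_tG_t'^T}{v'_t}-\frac{\widetilde G_t\widetilde G_t^T}{v_t}\right)\Phi_t. \tag{8}$$

This is the BFGS formula of numerical optimisation, with the state as the step and the DHP target as the change in gradient. It is damped, and it reuses a stored gradient in the manner of Popov's method [16]. For $\Phi_t=I$ the update takes $O(n^2)$ operations.

The examples of [1] are produced by a linear change of weights. Secant DHP is invariant under the analogous change $\Phi_t\to\Phi_tF$, $W\to F^TWF$, for any invertible $F$.

To see that the algorithm is well defined, let $z_t=W_{t-1}^{-1}\Phi_t^T\widetilde G_t$, so that

$$\Phi_tz_t=x_t,\qquad W_{t-1}z_t=\Phi_t^T\widetilde G_t,\qquad z_t^TW_{t-1}z_t=v_t. \tag{9}$$

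By the Cauchy–Schwarz inequality, the matrix subtracted in eq. 8 is at most $\alpha W_{t-1}$. So $0\prec W_{t-1}\preceq2W_t$ implies $W_{t+1}\succeq(1-2\alpha)W_t$. By induction,

$$0\prec W_t\preceq2W_{t+1}\quad\text{for all }t. \tag{10}$$

### C. A Distance Between Weight Matrices

Let $\psi(u)=u-1-\ln u\ge0$. For positive definite $X$ and $W$, define

$$D(X,W)=\operatorname{tr}(W^{-1}X)-\ln\det(W^{-1}X)-d.$$

This is the sum of $\psi$ over the eigenvalues of $W^{-1}X$, so it is non-negative and unchanged by a common change of basis. Byrd and Nocedal used it to analyse BFGS [17]. We need two facts about it, of which the first is due to Fletcher [18].

**Lemma 1.** Let $z\cdot y>0$ and

$$H(W,z,y)=W-\frac{Wzz^TW}{z^TWz}+\frac{yy^T}{z\cdot y}.$$

Then $H\succ0$ and $\det H=\det W\,(z\cdot y)/(z^TWz)$. Every $X\succ0$ with $Xz=y$ satisfies

$$D(X,W)\ge D(H,W)=\frac{y^TW^{-1}y}{z\cdot y}-\ln\frac{z\cdot y}{z^TWz}-1.$$

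*Proof.* After changing basis and scaling $z$ and $y$ together, we may assume that $W=I$ and that $z$ is the first unit vector. The admissible matrices are then $X=yy^T/y^1+\operatorname{diag}(0,\widehat X)$, with Schur complement $\widehat X\succ0$. We have $\det X=y^1\det\widehat X$, and so

$$D(X,I)=|y|^2/y^1-\ln y^1-1+D(\widehat X,I).$$

The matrix $H$ is the case $\widehat X=I$. ∎

**Lemma 2.** If $H\succ0$ and $0\prec W\preceq2X$, then $D(H,X)\le3D(H,W)+3D(W,X)$.

*Proof.* Take $W=I$, so that $X^{-1}\preceq2I$. Define $Y\succ0$ by $X^{-1}+2Y^{-1}=3I$. Expanding the definition of $D$ gives

$$D(H,X)+2D(H,Y)=3D(H,I)+D(I,X)+2D(I,Y).$$

So it suffices to show $D(I,Y)\le D(I,X)$, which follows if $\psi(u)-\psi((3-u)/2)\ge0$ on $(0,2]$. This difference vanishes at $u=1$. Its derivative is $3(u-1)(2-u)/(2u(3-u))$, so $u=1$ is its minimum. ∎

## III. Analysis of a Greedy Trajectory

Fix any $Z\succ0$. Write $V_t=\widetilde V_t(\cdot,Z)$ and $S_t=\Phi_tZ^{-1}\Phi_t^T$, so that $V_t(x)=x^TS_t^{-1}x$. We measure the loss of the action at time $t$ by

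$$\ell_t=\ln\frac{c_t+V_{t+1}(x_t^+)}{V_t(x_t)}.$$

The aim of this section is to bound $\sum_t\ell_t$.

### A. The error of a value-gradient

For a vector $p$ with $x_t\cdot p>0$, define

$$e_t(p)=\frac{p^TS_tp}{x_t\cdot p}-\ln\frac{x_t\cdot p}{V_t(x_t)}-1.$$

The Cauchy–Schwarz inequality gives

$$p^TS_tp\ge(x_t\cdot p)^2/V_t(x_t), \tag{11}$$

so $e_t(p)\ge\psi(x_t\cdot p/V_t(x_t))\ge0$.

For an upper bound, apply Lemma 1 with $(X,W,z,y)=(W_{t-1},Z,z_t,\Phi_t^T\widetilde G_t)$. Since $z_t^TZz_t\ge V_t(x_t)$ by eqs. 2 and 9, we get

$$e_t(\widetilde G_t)\le D(W_{t-1},Z). \tag{12}$$

### B. One backwards step

Suppose eq. 4 holds at time $t$. Let $y=S_tG'_t$, let $b$ attain the minimum in eq. 4, and put $y^+=A_ty+B_tb$. Write $q=(G_t^+)^TS_{t+1}G_t^+$. Bounding each product in eq. 6 by a sum of squares gives

$$\begin{aligned}2y\cdot G'_t&\le c_t(y,b)+c_t+V_{t+1}(y^+)+q\\&\le V_t(y)+c_t+q&&\text{by eq. 4.}\end{aligned}$$

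Both $y\cdot G'_t$ and $V_t(y)$ equal $G_t'^TS_tG'_t$. Therefore

$$G_t'^TS_tG'_t\le c_t+q. \tag{13}$$

First suppose $x_t^+\ne0$. Abbreviate $c=c_t$, $v=v_{t+1}$ and $V=V_{t+1}(x_{t+1})$, and let $\eta=\dfrac{v(c+V)}{V(c+v)}$. Then

$$\begin{aligned}
e_{t+1}(\widetilde G_{t+1})-e_t(G'_t)-\ell_t
&\ge\frac qv-\frac{c+q}{c+v}-\ln\eta&&\text{by eqs. 7, 13}\\
&=\frac{c\,(q/v-1)}{c+v}-\ln\eta\\
&\ge\frac{c\,(v/V-1)}{c+v}-\ln\eta&&\text{by eq. 11}\\
&=\eta-1-\ln\eta\ \ge\ 0.
\end{aligned}$$

If instead $x_t^+=0$, then $q=0$ and $v'_t=c_t$, so eq. 13 gives $e_t(G'_t)\le-\ell_t$. In both cases

$$e_t(G'_t)\le e_{t+1}(\widetilde G_{t+1})-\ell_t. \tag{14}$$

The error on the right is measured at the state that the agent actually visits next. This is why no exploration is needed.

### C. Effect of the weight update

Let $H_t=H(W_t,z_t,\Phi_t^T\widetilde G_t)$ and $H'_t=H(W_t,z_t,\Phi_t^TG'_t)$. Then eq. 8 reads $W_{t+1}=W_t+\alpha(H'_t-H_t)$, and Lemma 1 gives $\det H'_t/\det H_t=v'_t/v_t$. Define

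$$\sigma_t=\ln\frac{\det W_{t+1}}{\det W_t}-\alpha\ln\frac{v'_t}{v_t},\qquad\mu_t=D(W_t,W_{t+1}),$$

with $\mu_{-1}=0$. In the first line below, the trace terms add up to $d$ and cancel the constant:

$$\begin{aligned}
\sigma_t&=\mu_t+\alpha D(H'_t,W_{t+1})-\alpha D(H_t,W_{t+1})\\
&\ge\mu_t-3\alpha\big(D(H_t,W_t)+\mu_t\big)&&\text{by Lemma 2 and eq. 10}\\
&\ge\mu_t-3\alpha(\mu_{t-1}+\mu_t)&&\text{by Lemma 1 with }X=W_{t-1}.
\end{aligned}$$

Since $\alpha\le1/6$, summing gives $\sum_{\tau<t}\sigma_\tau\ge0$ for every $t$. Hence

$$E_t:=D(W_t,Z)+\sum_{\tau<t}\sigma_\tau\ \ge\ D(W_t,Z). \tag{15}$$

The determinants cancel from the increment of $E_t$, leaving

$$E_{t+1}-E_t=\operatorname{tr}\big(Z^{-1}(W_{t+1}-W_t)\big)-\alpha\ln\frac{v'_t}{v_t}=\alpha\big(e_t(G'_t)-e_t(\widetilde G_t)\big). \tag{16}$$

### D. A Lyapunov function for the learning system

Put $E_{-1}=E_0$. Eqs. 12, 15 and 16 give $E_{t+1}\ge E_t-\alpha E_{t-1}$. The induction used for eq. 10 then gives $E_{t-1}\le2E_t$ for all $t$.

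Define $\mathcal L_t=E_t-\alpha e_t(\widetilde G_t)$. Since $e_t(\widetilde G_t)\le E_{t-1}\le2E_t$,

$$\mathcal L_t\ge(1-2\alpha)D(W_t,Z),\qquad\mathcal L_0\le D(W_0,Z). \tag{17}$$

This much holds for every $Z\succ0$. At any step where eq. 4 holds, eqs. 14 and 16 also give

$$\mathcal L_{t+1}\le\mathcal L_t-\alpha\ell_t. \tag{18}$$

## IV. Stability Results when a Certificate is Representable

**Theorem 1.** Let $Z$ be any certificate and let $\Gamma=\exp(D(W_0,Z)/\alpha)$. For every $T$, Secant DHP satisfies

$$\alpha\sum_{t<T}\ell_t+(1-2\alpha)D(W_T,Z)\le D(W_0,Z). \tag{19}$$

Consequently:

(a) The total cost of the first episode is at most $\Gamma V_0(x_0)$.

(b) Suppose $V_t(x)\le\kappa\,x^TQ_tx$ for all $x$ and $t$, where $\kappa\ge2$. Then throughout the first episode, $V_t(x_t)\le\Gamma^2(1-1/\kappa)^tV_0(x_0)$.

(c) Suppose $Z$ is exact. Then the weights stay in the compact set $\{W:D(W,Z)\le\frac32D(W_0,Z)\}$, and $\sum_t(\exp\ell_t-1)\le\Gamma-1$. Moreover, if episode $k$ starts at time $t_k$ and costs $J_k$, then $\prod_k\big(J_k/V_{t_k}(x_{t_k})\big)\le\Gamma$.

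*Proof.* Eq. 19 follows from eqs. 17 and 18. It gives $\Lambda_T:=\exp\sum_{t<T}\ell_t\le\Gamma$.

For (a), let

$$\pi_t=\prod_{\tau<t}\frac{V_{\tau+1}(x_\tau^+)}{c_\tau+V_{\tau+1}(x_\tau^+)}.$$

This sequence is non-negative and non-increasing, with $\pi_0=1$. In the first episode $V_t(x_t)=V_0(x_0)\Lambda_t\pi_t$, and hence $c_t=V_0(x_0)\Lambda_{t+1}(\pi_t-\pi_{t+1})$. Summing proves (a).

For (b), let $r_t=V_{t+1}(x_t^+)/V_t(x_t)$ and $\rho=1-1/\kappa$. The weighted inequality of arithmetic and geometric means gives $\exp\ell_t\ge(1-\rho)+r_t\ge(r_t/\rho)^\rho$. So $\prod_{t<T}(r_t/\rho)\le\Gamma^{1/\rho}\le\Gamma^2$.

For (c), exactness makes every $\ell_t\ge0$. Eq. 19 then bounds the weights, and $\sum_{t<T}(\exp\ell_t-1)\le\Lambda_T-1$. Repeating the proof of (a) within episode $k$ bounds $J_k/V_{t_k}(x_{t_k})$ by the exponential of that episode's sum of $\ell_t$. Multiplying these bounds finishes the proof. ∎

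If eq. 4 holds only from some time $\tau$ onwards, the same proof applies from $\tau$, with the finite number $\mathcal L_\tau$ in place of $D(W_0,Z)$.

### A. Exact critics

For a stabilisable time-invariant plant with $Q,R\succ0$ and $\Phi_t=I$, the Riccati solution $P^*$ is an exact certificate. Let $K^*$ be the optimal gain. Completing the square gives

$$\exp\ell_t-1=\frac{(a_t-K^*x_t)^T(R+B^TP^*B)(a_t-K^*x_t)}{x_t^TP^*x_t}.$$

So from any initial critic the state decays exponentially, the weights stay bounded, and $\sum_t|a_t-K^*x_t|^2/|x_t|^2<\infty$.

HDP and TD($\lambda$) lack this property. Take the controllable plant $x^+=(2x^1+x^2,\,a)$ with unit cost matrices, the critic $x^TWx$, $W_0=I$ and $x_0=(1,0)$. Their updates are combinations of the matrices $x_tx_t^T$, so only $W^{11}$ changes. The greedy action stays at zero, and $x_t=(2^t,0)$.

Theorem 1(c) also covers the three-step environment of [1]. Use the state $(x,1)$ and add a constant 1 to the final cost, so that the optimal values are positive definite forms $P_0^*,P_1^*,P_2^*$. Let the three feature matrices be the row blocks of any invertible $6\times6$ matrix $F$. Then $Z=F^T\operatorname{diag}(P_0^*,P_1^*,P_2^*)F$ is an exact certificate. Hence the excess costs of all episodes have a finite sum, however $F$ mixes the weights. This critic learns its curvatures, which are held fixed in [1].

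### B. Optimality of the bound

Let $\mathcal C(n,\kappa)$ be the set of plant sequences with $Q_t=I$, $R_t=I$ and $\Phi_t=I$ that have a certificate $I\preceq Z\preceq\kappa I$.

**Theorem 2.** With $W_0=I$ and $\alpha=1/6$, Secant DHP has total cost at most $\kappa^{6n+1}|x_0|^2$ on every member of $\mathcal C(n,\kappa)$. For $\kappa\ge7$, every causal controller, even a randomised one, has expected total cost at least

$$\big((\kappa-1)/6\big)^{\lfloor(n-1)/2\rfloor}$$

on some member with $|x_0|=1$.

*Proof.* The upper bound follows from Theorem 1(a), because $D(I,Z)\le\ln\det Z\le n\ln\kappa$.

For the lower bound, let $k=\lfloor(n-1)/2\rfloor$ and $\beta^2=(\kappa-1)/6$. Take orthonormal vectors $h,f_1^\pm,\dots,f_k^\pm$ and independent uniform signs $s_1,\dots,s_k$. Start at $x_0=h$. For $j=1,\dots,k$, play two steps with a scalar action:

1. $A=(f_j^++f_j^-)h^T$ and $B=f_j^+-f_j^-$.
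2. $A=\beta\,h(f_j^{s_j})^T$ and $B=0$.

Afterwards let $A=0$ and $B=0$. We claim that

$$Z=I+5hh^T+6\beta^2\sum_jf_j^{s_j}(f_j^{s_j})^T$$

is a certificate. In step 1, the action $-s_j(h\cdot y)$ sends $y$ to $2(h\cdot y)f_j^{-s_j}$, so the left side of eq. 4 is at most $|y|^2+5(h\cdot y)^2$. In step 2 it is $|y|^2+6\beta^2(f_j^{s_j}\cdot y)^2$, and afterwards it is $|y|^2$. Each of these is at most $y^TZy$.

If the controller plays $a$ in step 1, the round changes the coordinate $\xi=h\cdot x$ to $\beta(\xi+s_ja)$. The sign $s_j$ is independent of $(\xi,a)$, so each round multiplies $\mathbb E\xi^2$ by at least $\beta^2$. The expected cost is therefore at least $\beta^{2k}$, and the same holds for some fixed choice of signs. ∎

For $n\ge3$ and $\kappa\ge49$, the best worst-case cost is thus $\kappa^{\Theta(n)}$. A related exponential lower bound, for unknown time-invariant plants, is given in [19].

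### C. Disturbances

Suppose a disturbance $w_t$ is added to $x_t^+$, for a plant in $\mathcal C(n,\kappa)$. It is seen only after acting, and $\sum_t|w_t|^2<M$ for a known $M$.

Put $w_{-1}=0$, $\bar x_t=x_t-w_{t-1}$, $y_0=\sqrt M$ and $b_t=w_{t-1}/y_t$, and evolve

$$\bar x_{t+1}=A_t(\bar x_t+b_ty_t)+B_ta_t,\qquad y_{t+1}=\sqrt{1-|b_t|^2}\;y_t.$$

Here $y_t^2>0$ is the unspent disturbance energy. This is an instance of eq. 1 with state $(\bar x,y)$ and cost $|\bar x+b_ty|^2+|a|^2$.

Let $V(x)=x^TZx$. For any $(\bar x,y)$, put $x=\bar x+b_ty$ and use the action that eq. 4 supplies at $x$. Writing $c$ for its cost,

$$\begin{aligned}c+2V(\bar x^+)\le2V(x)-c&\le(2-1/\kappa)V(\bar x+b_ty)\\&\le2V(\bar x)+4\kappa V(b_ty)&&\text{by Cauchy–Schwarz}\\&\le2V(\bar x)+4\kappa^2\big(y^2-(y^+)^2\big).\end{aligned}$$

So $\operatorname{diag}(2Z,4\kappa^2)$ is a certificate. By Theorem 1(a), Secant DHP on the augmented state, with $W_0=I$ and $\alpha=1/6$, has total cost at most $(2\kappa)^{6n+14}(|x_0|^2+M)$.

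## V. Stability Results when Only Stabilisability is Assumed

### A. A universal critic

Fix $Q,R\succ0$. Let $\omega_t=(A_t,B_t,o_t)$ be what the agent is shown at time $t$, regarded as a vector. Here $o_t$ is optional side information of fixed dimension.

A *family* is a set $\mathcal K$ of sequences $(\omega_0,\omega_1,\dots)$ that is compact in the product topology and closed under deleting the first term. All terms then lie in one compact set $\mathcal O$. Examples are arbitrary switching within a compact set of plants, periodic plants, and bounded drift at a limited rate.

A family is *stabilisable* if there are a constant $C$ and a controller with $\sum_tc_t\le C|x_0|^2$ for every $x_0$ and every sequence in $\mathcal K$. That controller may know $\mathcal K$, and its action $a_t$ may be any function of $x_0,\omega_0,\dots,\omega_t$. Deciding stabilisability is NP-hard even for switching between two plants with $B=0$ [20].

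We use features that do not depend on $\mathcal K$. For $0\le j\le t$, let $u_{t,j}=(\omega_{t-j},\dots,\omega_{t-1})$. For each $j\ge0$ and each multi-index $\nu$, define

$$\phi_{j,\nu}(t)=2^{-(j+1)/2}\exp(-|u_{t,j}|^2/2)\,u_{t,j}^\nu/\sqrt{\nu!}\quad\text{if }t\ge j, \tag{20}$$

and $\phi_{j,\nu}(t)=0$ otherwise. List these as $\phi_1,\phi_2,\dots$, and let $\Phi_t=(\phi_1(t)I,\ \phi_2(t)I,\ \dots)$. Then

$$\Phi_t\Phi_\tau^T=\sum_{j\le\min(t,\tau)}2^{-j-1}\exp(-|u_{t,j}-u_{\tau,j}|^2/2)\,I.$$

With $W_0=I$, each $W_t-I$ has finite rank. So the Woodbury identity evaluates eq. 2 from these kernel values, in a number of operations polynomial in $t$ and $n$.

**Theorem 3.** Run Secant DHP with the features of eq. 20, $W_0=I$ and $\alpha=1/6$. For every stabilisable family $\mathcal K$ there are constants $C'$ and $\rho<1$ such that

$$\sum_tc_t\le C'|x_0|^2\quad\text{and}\quad|x_t|^2\le C'\rho^t|x_0|^2,$$

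for every $x_0$ and every sequence in $\mathcal K$.

*Proof.* The Appendix constructs an integer $L$ and continuous matrix functions $Y_j$ on $\mathcal O^j$, for $0\le j<L$, with $Y_0$ invertible. They have the following property. If

$$S_t^\circ=\sum_{j\le\min(t,L-1)}Y_j(u_{t,j})Y_j(u_{t,j})^T,\qquad V_t^\circ(y)=y^T(S_t^\circ)^{-1}y,$$

then along every sequence in $\mathcal K$,

$$\min_b\left[c_t(y,b)+V^\circ_{t+1}(A_ty+B_tb)\right]\le\Big(1-\frac1{4L}\Big)V_t^\circ(y). \tag{21}$$

Choose $\eta>0$ with $(1+\eta)(1-\frac1{4L})\le1-\eta$. Any forms $V_t$ between $(1-\eta)V_t^\circ$ and $(1+\eta)V_t^\circ$ then satisfy eq. 4. Since $S_t^\circ\succeq Y_0Y_0^T\succ0$, it suffices to approximate $S_t^\circ$ uniformly by $\Phi_tZ^{-1}\Phi_t^T$.

By the Weierstrass theorem, each $Y_j(u)$ is a uniform limit on $\mathcal O^j$ of matrix polynomials multiplied by $\exp(-|u|^2/2)$. So there are finitely supported coefficient matrices $\Psi_j$ such that $\Phi_t\Psi_j$ is as close as we wish to $Y_j(u_{t,j})$ for $t\ge j$, and is zero for $t<j$.

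Let $\Pi$ project onto the first $N$ feature blocks, with $N$ large enough to cover these supports. Define $Z$ by

$$Z^{-1}=\sum_j\Psi_j\Psi_j^T+\varepsilon\Pi+(I-\Pi).$$

The last two terms contribute at most $(\varepsilon+\sum_{i>N}\phi_i(t)^2)I$ to $\Phi_tZ^{-1}\Phi_t^T$. This is uniformly small for small $\varepsilon>0$ and large $N$. Indeed, level $j$ of eq. 20 contributes at most $2^{-j-1}$ to $\sum_i\phi_i(t)^2$, and its series converges uniformly on $\mathcal O^j$.

We thus have one certificate $Z$ for all of $\mathcal K$. It has $Z-I$ of finite rank, and $x^TQx\le V_t(x)\le\kappa\,x^TQx$ for some $\kappa\ge2$.

Up to any time $T$, the algorithm takes place in the finite-dimensional space spanned by the ranges of $\Pi,\Phi_0^T,\dots,\Phi_T^T$. On the orthogonal complement, $Z$ and the $W_t$ are the identity. So Theorem 1 applies, and $D(I,Z)$ depends on neither $T$ nor the sequence. Parts (a) and (b) give the result. ∎

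Theorem 3 applies to a nonlinear plant whenever the sequences it can generate lie in a stabilisable family. For example, take

$$x^+=\big(g(x^1)+x^2,\ h(x)+a\big),\qquad|g(y)|\le K|y|,\quad|h(x)|\le K|x|.$$

Let the rows of $A_t$ be $(g(x_t^1)/x_t^1,\ 1)$ and $h(x_t)x_t^T/|x_t|^2$, reading $0/0$ as $0$. Supply $o_t=A_{t+1}^{11}$, which can be computed at time $t$. The bounded sequences of this form are stabilisable, since choosing $a_t$ to make $x_{t+1}^2=-o_tx_{t+1}^1$ reaches the origin in two steps. So the same critic stabilises all of these plants, for every $K$.

### B. Unknown plants

Now let the plant be $s_{t+1}=\Theta x_t$, where $x_t=(s_t,u_t)$ consists of the measured state and the input. The matrix $\Theta=(A\ B)$ is unknown and stabilisable. The cost is $s^TQs+u^TRu$, with $Q,R\succ0$. We use the action-dependent critic $x^TWx$, so that the "action" $a_t$ is the next input $u_{t+1}$.

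A model $\widehat\Theta$ is learned alongside the critic. Let $\Pi$ be the orthogonal projector onto the span of those $x_\tau$ whose successors were mispredicted. The product $\Theta\Pi$ is known from the data. At the start, and after each misprediction, set

$$\widehat\Theta=\Theta\Pi+\Xi(I-\Pi),$$

drawing a standard Gaussian matrix $\Xi$ until $\widehat\Theta$ is stabilisable. This terminates with probability one, because $\Xi=\Theta$ would succeed and stabilisability is an open condition. Randomising a model to keep it controllable is an idea of Guo [21].

After $s_{t+1}$ has been observed and any revision made, we have $\widehat\Theta x_t=s_{t+1}$. So the true trajectory obeys eq. 1 exactly, with

$$A_t=\begin{pmatrix}\widehat\Theta\\0\end{pmatrix},\qquad B_t=\begin{pmatrix}0\\I\end{pmatrix},\qquad Q_t=\operatorname{diag}(Q,R),\qquad R_t=0.$$

We run Secant DHP on these matrices. The critic is never reset, and no noise is added to the input.

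**Theorem 4.** For every stabilisable $\Theta$, every initial state and every $W_0\succ0$, with probability one the state and input converge to zero exponentially, the critic weights stay bounded, and the model is revised at most $\dim x$ times.

*Proof.* The model is correct on the range of $\Pi$, so each misprediction raises the rank of $\Pi$. This bounds the number of revisions.

Let $\widehat P$ be the Riccati solution of the final model $\widehat\Theta$. From the last revision onwards, $Z=\operatorname{diag}(Q,R)+\widehat\Theta^T\widehat P\widehat\Theta$ is an exact certificate. Theorem 1(b) and (c), applied from that time, complete the proof. ∎

## VI. Conclusions

We have shown that bootstrapping, function approximation and a greedy policy can be combined in a learning controller that is globally stabilising. One fixed learning rate works for every plant considered. With a quadratic critic the worst-case cost is optimal up to a constant in the exponent. With a kernel critic, the algorithm stabilises a family of linear plants whenever any causal controller can.

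The results have limits. The state must be measured, and a time-varying plant must be revealed as it changes. We have bounded the weights only when an exact certificate exists. In Theorem 4 the final model may differ from the plant in directions that were never visited, so we claim stability there but not optimality. The critic must have the form of eq. 2, which excludes general neural networks and the fixed-curvature critic of [1]. Optimal control under persistent random noise, and nonlinear plants that lie in no stabilisable linear family, remain open for this algorithm.

## Appendix

Here we construct the functions $Y_j$ of eq. 21 for a stabilisable family $\mathcal K$. Lyapunov matrices that depend on a finite history were used for switched plants by Lee and Dullerud [22]. Superposing responses to past states is familiar from system level synthesis [23].

### A. A finite-horizon controller

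Let $q>0$ be the least eigenvalue of $Q$. The given controller keeps $|x_t|^2\le(C/q)|x_0|^2$ at all times, and halves $|x|$ within $\lceil4C/q\rceil$ steps. Restart it each time the norm has halved. This is allowed because $\mathcal K$ contains the tails of its sequences.

For large $L$ we obtain a causal controller that takes every unit vector to a state with $|x_L|<\delta:=1/(2\sqrt n)$, along every sequence in $\mathcal K$.

### B. Making the controller continuous

Write $\omega_{<j}=(\omega_0,\dots,\omega_{j-1})$. Let $\mathcal U_L$ be the set of $(\omega_{<L},x)\in\mathcal O^L\times\mathbb R^n$ such that either $|x|<\delta$ or no sequence in $\mathcal K$ begins with $\omega_{<L}$. Working backwards, define

$$\mathcal U_j=\{(\omega_{<j},x):\ \forall\omega_j\in\mathcal O\ \ \exists a\ \text{ with }(\omega_{<j+1},\,A_jx+B_ja)\in\mathcal U_{j+1}\}.$$

Each $\mathcal U_j$ is relatively open, and is convex in $x$ for fixed $\omega_{<j}$. For $j=L$, openness holds because $\mathcal K$ is compact. It passes to smaller $j$ because the universal quantifier ranges over the compact set $\mathcal O$. Convexity passes because the plant is linear. The controller of part A shows that every unit vector lies in $\mathcal U_0$.

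Now work forwards from a unit vector. Suppose $x_j$ is a continuous function of $\omega_{<j}$ whose graph lies in $\mathcal U_j$. For each $\omega_{<j+1}\in\mathcal O^{j+1}$, the actions leading into $\mathcal U_{j+1}$ form a non-empty convex set. Each such action also works on a neighbourhood of $\omega_{<j+1}$. A finite partition of unity on $\mathcal O^{j+1}$ therefore gives a continuous choice of action, and hence a continuous $x_{j+1}$ whose graph lies in $\mathcal U_{j+1}$.

Do this for the $n$ basis vectors, and collect the states and actions as columns. We get continuous matrix functions $X_j(\omega_{<j})$ and $U_j(\omega_{<j+1})$ with

$$X_0=I,\qquad X_{j+1}=A_jX_j+B_jU_j,\qquad\|X_L\|\le\tfrac12\ \text{ on }\mathcal K. \tag{22}$$

### C. The certificate

With $j$ ranging over $0\le j\le\min(t,L-1)$, define

$$N_t(y)=\min\Big\{\sum_j(2L-j)|\xi_j|^2:\ \sum_jX_j(u_{t,j})\,\xi_j=y\Big\}.$$

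Take the minimising $\xi_j$, let $s=\sum_j|\xi_j|^2$, and use the action $b=\sum_jU_j(u_{t+1,j+1})\xi_j$. The functions $X_j$ and $U_j$ are bounded, so $c_t(y,b)\le C_1s$ for a constant $C_1>0$. By eq. 22,

$$A_ty+B_tb=\sum_jX_{j+1}(u_{t+1,j+1})\,\xi_j.$$

This represents the successor state in the form required by $N_{t+1}$. For $j<L-1$, the vector $\xi_j$ moves to position $j+1$, where its weight is smaller by one. If $\xi_{L-1}$ is present, we put $X_L\xi_{L-1}$ in position $0$. Its contribution then falls from $(L+1)|\xi_{L-1}|^2$ to at most $(L/2)|\xi_{L-1}|^2$. Therefore

$$N_{t+1}(A_ty+B_tb)\le N_t(y)-s.$$

Let $V_t^\circ=2C_1N_t$. Since $N_t(y)\le2Ls$,

$$c_t(y,b)+V_{t+1}^\circ(A_ty+B_tb)\le V_t^\circ(y)-C_1s\le\Big(1-\frac1{4L}\Big)V_t^\circ(y).$$

By the formula in eq. 2, this is eq. 21 with $Y_j=X_j/\sqrt{2C_1(2L-j)}$.
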